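\documentclass[11pt]{article}

\usepackage[square]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Xs}{\mathcal X}
\newcommand{\distp}{\mathbb P}
\newcommand{\distq}{\mathbb Q}
\newcommand{\emp}{\hat{\mathbb P}_n}
\newcommand{\reals}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\title{Generalization in Kernel Methods \\ without a Product Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

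\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) led Staib and Jegelka to a generalization bound for Gaussian kernel ridge regression that involves the Hilbert norm of the squared model. Their proof rests on an inequality for Hilbert norms of products. In this paper, we show that this inequality is not needed. Once the label is absorbed into the feature map, the bound follows in a few lines from the variance of a sample mean and McDiarmid's inequality. The argument halves the error term, uses no special property of the Gaussian kernel, and allows arbitrary bounded labels.
\end{abstract}

\section{Introduction}

Generalization bounds are a useful guide to regularization: whatever controls the gap between population and empirical risk is a natural quantity to penalize. For kernel ridge regression, this is usually the Hilbert norm of the model $f$. By studying DRO over maximum mean discrepancy (MMD) balls, \citet{sj} obtained a finer bound, in which the part that is quadratic in $f$ is measured by the norm of $f^2$. We take this bound, their Theorem~4.2, as the main theorem of their paper. Their Theorems~3.1 and~4.1 are the steps toward it, and their new regularizer and experiments come from it.

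However, most of their proof is spent on a single term. For a target $h$, the loss is $(f-h)^2=f^2-2fh+h^2$, and the DRO argument measures all of it in one reproducing kernel Hilbert space (RKHS). The norms of $f^2$ and $h^2$ are bounded by hypothesis. The cross term $fh$ must be shown to lie in that space, with controlled norm, and this takes a product inequality.

In this paper, we avoid that step. The target does not vary over the model class, so it can be moved to the data side of the inner product:
\begin{equation}
\label{eq:idea}
f(x)h(x)=\ip{f}{\,h(x)k(x,\cdot)}.
\end{equation}
The cross term is then a linear function of $f$, evaluated on a bounded random vector. The norm of $fh$ never appears. Our contributions are:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We give a short, complete proof of the bound of Staib and Jegelka that uses no product inequality, duality, symmetrization or contraction (Theorem~\ref{thm:main} and Corollary~\ref{cor:sj}).
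\item The same proof divides the error term by two, and covers other bounded kernels and noisy bounded labels.
\item For completeness, we record short classical proofs of their two intermediate theorems (Section~\ref{sec:dro}). The main proof uses neither.
\end{enumerate}

\section{Background and Related Work}

Let $k_\sigma(x,x')=\exp(-\norm{x-x'}^2/(2\sigma^2))$ on $\reals^d$, with RKHS $\Hs_\sigma$ and norm $\norm{\cdot}_\sigma$. This space is separable, and $x\mapsto k_\sigma(x,\cdot)$ is a continuous map into its unit sphere. By the reproducing property, $|g(x)|\le\norm g_\sigma$ for every $g\in\Hs_\sigma$. As usual, a hypothesis $\norm g_\sigma\le\Lambda$ includes $g\in\Hs_\sigma$.

Let $\emp$ be the empirical distribution of $n$ independent samples from $\distp$, and let $R_\distq(f)$ be the mean squared error of $f$ under $\distq$. For a target $h$, this is $\E_{x\sim\distq}[(f(x)-h(x))^2]$. Throughout, we fix $\delta\in(0,1)$ and abbreviate
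\[
\tau=\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Our goal is the following result.

\begin{theorem}[\citealp{sj}, Theorem 4.2]
\label{thm:sj}
Let $\norm{h}_\sigma\le\Lambda_h$ and $\norm{h^2}_{\sigma/\sqrt2}\le\Lambda_{h^2}$. With probability at least $1-\delta$, every $f$ with $\norm f_\sigma\le\Lambda_f$ and $\norm{f^2}_{\sigma/\sqrt2}\le\Lambda_{f^2}$ satisfies
\begin{equation}
\label{eq:sj}
R_\distp(f)\le R_{\emp}(f)+2\left(\frac1{\sqrt n}+\tau\right)\left(\Lambda_{f^2}+\Lambda_{h^2}+2\Lambda_f\Lambda_h\right).
\end{equation}
\end{theorem}

\paragraph{Concentration.}
We need one standard inequality. It also underlies the MMD concentration lemma that Staib and Jegelka cite. Its usual proof is recalled in Appendix~\ref{app:mcdiarmid}.

\begin{fact}[\citealp{mcdiarmid}]
\label{fact:mcdiarmid}
Let $Z$ be a measurable function of $n$ independent random variables that changes by at most $B/n$ when any one of them is replaced. Then $Z\le\E Z+B\tau$ with probability at least $1-\delta$.
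\end{fact}

\paragraph{Existing proofs.}
The original proof of Theorem~\ref{thm:sj} has three steps, and known results streamline each of them. Concentration of MMD follows from a variance computation and Fact~\ref{fact:mcdiarmid} \citep{tolstikhin}. The duality step is an instance of Cauchy--Schwarz; see \citet[Table 1]{zhu} and \citet[equation (11)]{zeng}. The product inequality is a special case of the theorem of \citet{aronszajn} on products of kernels, which is proved by restricting a tensor product to the diagonal. These substitutions give the shortest earlier route that we know. We keep its two elementary ingredients and remove the third (Table~\ref{tab:compare}).

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Step & Original proof & With known shortcuts & This paper \\
\midrule
Sampling error & cited MMD lemma & variance, McDiarmid & variance, McDiarmid \\
Passing to norms & Lagrangian duality & Cauchy--Schwarz & Cauchy--Schwarz \\
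Norm of $fh$ & Gaussian identities, traces & Aronszajn's theorem & not needed \\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of Theorem~\ref{thm:sj}.}
\label{tab:compare}
\end{table}

\paragraph{Further related work.}
The closest argument to ours is the textbook analysis of linear least squares \citep[Chapter 4]{bach}, from which we take the expansion of the square and the label-weighted feature in \eqref{eq:idea}. There the quadratic term is controlled by the covariance matrix, which gives $\Lambda_f^2$ where Theorem~\ref{thm:sj} has $\Lambda_{f^2}$. The Rademacher bound of \citet{mohri} does not involve $\Lambda_{f^2}$ either. From that analysis we take the application of Fact~\ref{fact:mcdiarmid} to the largest gap over a bounded loss class. Our tools are therefore all standard. What we add is the observation that, if $f^2$ is given a feature map of its own, they prove Theorem~\ref{thm:sj} in full and with a better constant.

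Relatedly, \citet{fermanian} place the linear ridge loss in a polynomial RKHS on input--label pairs. Later work on MMD DRO gives exact dual formulations \citep{zhu,husain} and excess risk bounds for the robust solution \citep{zeng,dellaporta}.

\section{Generalization bounds via label-weighted features}
\label{sec:main}

Since the Gaussian kernel plays no role, we work with general features. Let $\distp$ be a distribution of pairs $z=(x,y)\in\Xs\times[-b,b]$. Write $\ell_f(z)=(f(x)-y)^2$ and $R_\distq(f)=\E_{z\sim\distq}[\ell_f(z)]$. Let $\phi:\Xs\to\Hs$ and $\psi:\Xs\to\Gs$ be measurable maps into the closed unit balls of two separable real Hilbert spaces.

\begin{definition}
\label{def:model}
A \emph{model} is a function $f$ together with vectors $u_f\in\Hs$ and $v_f\in\Gs$ such that
\[
f(x)=\ip{u_f}{\phi(x)}\quad\text{and}\quad f(x)^2=\ip{v_f}{\psi(x)}\qquad\text{for all }x\in\Xs.
\]
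\end{definition}

In Theorem~\ref{thm:sj}, the hypotheses supply both vectors: $u_f=f$ and $v_f=f^2$.

For a bounded measurable function $g$, with real or Hilbert space values, we denote the sampling error by
\[
\Delta g=\E_{z\sim\distp}[g(z)]-\frac1n\sum_{i=1}^n g(z_i).
\]

\begin{lemma}
\label{lem:variance}
If $\norm{g(z)}\le r$ for all $z$, then $\E\norm{\Delta g}^2\le r^2/n$, and hence $\E\norm{\Delta g}\le r/\sqrt n$.
\end{lemma}
\begin{proof}
The vectors $g(z_i)-\E g$ are independent and centered, so the inner product of two distinct ones has mean zero. Thus $\E\norm{\Delta g}^2=(\E\norm g^2-\norm{\E g}^2)/n\le r^2/n$.
\end{proof}

This is all the preparation that the main result needs.

\begin{theorem}
\label{thm:main}
With probability at least $1-\delta$, every model $f$ with $\norm{u_f}\le\Lambda_f$ and $\norm{v_f}\le\Lambda_{f^2}$ satisfies
\begin{equation}
\label{eq:main}
R_\distp(f)\le R_{\emp}(f)+\frac{\Lambda_{f^2}+2b\Lambda_f}{\sqrt n}+B\tau,
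\qquad\text{where } B=\Lambda_{f^2}+2b\Lambda_f+b^2.
\end{equation}
\end{theorem}
\begin{proof}
Let $Z$ be the supremum of $\Delta\ell_f=R_\distp(f)-R_{\emp}(f)$ over these models.\footnote{Each random supremum in this paper runs over a fixed subset of a separable Hilbert space, here the pairs $(u_f,v_f)$, and its argument is continuous on that subset. It equals the supremum over a countable dense subset, so it is measurable.} Expanding the square gives
\begin{equation}
\label{eq:expand}
\ell_f(z)=\ip{v_f}{\psi(x)}-2\ip{u_f}{y\phi(x)}+y^2.
\end{equation}
We apply $\Delta$ and then Cauchy--Schwarz:
\[
Z\le\Lambda_{f^2}\norm{\Delta\psi}+2\Lambda_f\norm{\Delta(y\phi)}+\Delta(y^2).
\]
The last term has mean zero. Since $\norm{\psi(x)}\le1$ and $\norm{y\phi(x)}\le b$, Lemma~\ref{lem:variance} yields
\[
\E Z\le\frac{\Lambda_{f^2}+2b\Lambda_f}{\sqrt n}.
\]
Each $\ell_f$ is nonnegative, and at most $B$ by \eqref{eq:expand}. Replacing one sample therefore changes every $\Delta\ell_f$, and so also $Z$, by at most $B/n$. Fact~\ref{fact:mcdiarmid} completes the proof.
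\end{proof}

\section{Connections to kernel ridge regression}

\subsection{Implications: the Gaussian kernel}

Theorem~\ref{thm:sj} now follows by substitution.

\begin{corollary}
\label{cor:sj}
Theorem~\ref{thm:sj} holds, even with the leading factor $2$ in \eqref{eq:sj} replaced by $1$.
\end{corollary}
\begin{proof}
Take $\phi(x)=k_\sigma(x,\cdot)$, $\psi(x)=k_{\sigma/\sqrt2}(x,\cdot)$, $u_f=f$ and $v_f=f^2$. Definition~\ref{def:model} is then the reproducing property. Take $y=h(x)$ and $b=\sup_x|h(x)|$, so that $b\le\Lambda_h$ and $b^2\le\Lambda_{h^2}$. The error term in \eqref{eq:main} is at most $(1/\sqrt n+\tau)B$, and $B\le\Lambda_{f^2}+2\Lambda_h\Lambda_f+\Lambda_{h^2}$.
\end{proof}

This finishes the proof of the main theorem. The rest of the paper recovers the statements that surround it in \citep{sj}.

The first is their Corollary~4.1, which assumes only $\norm f_\sigma,\norm h_\sigma\le\Lambda$ and has error term $8\Lambda^2/\sqrt n+8\Lambda^2\tau$. Here no vector $v_f$ is given, so we build one. Fix an orthonormal basis $(e_i)$ of $\Hs_\sigma$, and let $f\otimes g\in\ell^2(\mathbb N^2)$ be the array with entries $\ip f{e_i}_\sigma\ip g{e_j}_\sigma$. By Parseval's identity,
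\begin{equation}
\label{eq:tensor}
\ip{f\otimes g}{f'\otimes g'}=\ip f{f'}_\sigma\,\ip g{g'}_\sigma.
\end{equation}

\begin{corollary}
Let $\norm h_\sigma\le\Lambda$. With probability at least $1-\delta$, every $f$ with $\norm f_\sigma\le\Lambda$ satisfies
\[
R_\distp(f)\le R_{\emp}(f)+3\Lambda^2/\sqrt n+4\Lambda^2\tau.
\]
\end{corollary}
\begin{proof}
Keep $\phi$, $u_f$ and $y$ as above, and take $\psi(x)=\phi(x)\otimes\phi(x)$ and $v_f=f\otimes f$. By \eqref{eq:tensor}, Theorem~\ref{thm:main} applies with $\Lambda_f=b=\Lambda$ and $\Lambda_{f^2}=\Lambda^2$.
\end{proof}

For comparison, the bound of \citet{mohri}, as specialized in \citep[Theorem 4.3]{sj}, has error term $8\Lambda^2/\sqrt n+4\Lambda^2\tau$.

\subsection{Algorithmic implications}

To motivate their regularizer, Staib and Jegelka use \eqref{eq:sj} with the actual norms of $f$ in place of radii fixed in advance. The same argument gives this version, if we first normalize each loss.

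\begin{proposition}
\label{prop:adaptive}
In the setting of Section~\ref{sec:main}, let $B_f=\norm{v_f}+2b\norm{u_f}+b^2$. With probability at least $1-\delta$, every model $f$ satisfies
\[
R_\distp(f)\le R_{\emp}(f)+\big(\sqrt{3/n}+\tau\big)B_f.
\]
\end{proposition}
\begin{proof}
If $B_f=0$ then $\ell_f=0$, so we consider only models with $B_f>0$. Write $y=bs$ with $|s|\le1$, taking $s=0$ if $b=0$. By \eqref{eq:expand},
\[
Z:=\sup_f\Delta(\ell_f/B_f)\le M:=\max\big\{\norm{\Delta\psi},\,\norm{\Delta(s\phi)},\,|\Delta(s^2)|\big\}.
\]
Bounding $M^2$ by the sum of the three squares, Lemma~\ref{lem:variance} gives $\E M^2\le3/n$. Hence $\E Z\le\sqrt{3/n}$. Each $\ell_f/B_f$ takes values in $[0,1]$, so Fact~\ref{fact:mcdiarmid} applies with $B=1$.
\end{proof}

With the choices in Corollary~\ref{cor:sj}, we have $B_f\le\norm{f^2}_{\sigma/\sqrt2}+2\norm f_\sigma\norm h_\sigma+\norm{h^2}_{\sigma/\sqrt2}$. Since $\sqrt3<2$, this implies the bound in \citep[Section 4.3]{sj}. It also justifies the penalty $\norm{f^2}_{\sigma/\sqrt2}$ when the labels are bounded but noisy, or the target is bounded but lies outside $\Hs_\sigma$.

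\section{Connections to MMD DRO}
\label{sec:dro}

We have bypassed the two intermediate theorems of Staib and Jegelka. Both are useful in their own right, so we prove them here. We claim no novelty for these two proofs.

\subsection{The adversary's problem}

\begin{proposition}[\citealp{sj}, Theorem 3.1]
Let $\distp$ have mean embedding $\mu_\distp$ in an RKHS $\Hs$, meaning that $\ip g{\mu_\distp}=\E_\distp[g]$ for all $g\in\Hs$. For $\ell\in\Hs$ and $\epsilon\ge0$,
\[
\sup_{\mu\in\Hs:\,\norm{\mu-\mu_\distp}\le\epsilon}\ip\ell\mu=\E_\distp[\ell]+\epsilon\norm\ell.
\]
If $\ell\ne0$, the supremum is attained at $\mu=\mu_\distp+\epsilon\ell/\norm\ell$.
\end{proposition}
\begin{proof}
By Cauchy--Schwarz, $\ip\ell{\mu-\mu_\distp}\le\epsilon\norm\ell$. Equality holds at the stated $\mu$, and at every $\mu$ if $\ell=0$.
\end{proof}

\subsection{Norms of products}

The next proof is the argument of \citet{aronszajn}. \citet{saitoh} gives the analogous inequality for entire functions.

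\begin{proposition}[\citealp{sj}, Theorem 4.1]
\label{prop:product}
If $f,g\in\Hs_\sigma$, then $fg\in\Hs_{\sigma/\sqrt2}$ and $\norm{fg}_{\sigma/\sqrt2}\le\norm f_\sigma\norm g_\sigma$.
\end{proposition}
\begin{proof}
Let $\phi(x)=k_\sigma(x,\cdot)$. Since $k_{\sigma/\sqrt2}=k_\sigma^2$, equation~\eqref{eq:tensor} shows that $k_{\sigma/\sqrt2}(x,\cdot)\mapsto\phi(x)\otimes\phi(x)$ preserves inner products. It thus extends to a linear isometry $V:\Hs_{\sigma/\sqrt2}\to\ell^2(\mathbb N^2)$. The function $V^*(f\otimes g)\in\Hs_{\sigma/\sqrt2}$ has norm at most $\norm{f\otimes g}=\norm f_\sigma\norm g_\sigma$, and its value at $x$ is $\ip{f\otimes g}{\phi(x)\otimes\phi(x)}=f(x)g(x)$.
\end{proof}

The product inequality becomes useful when the target is also allowed to vary. Theorem~\ref{thm:sj} fixes $h$, but the event in its original proof does not depend on $h$. That extra uniformity is compatible with the halved constant.

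\begin{corollary}
With probability at least $1-\delta$, all $f,h\in\Hs_\sigma$ satisfy
\[
\Delta\big((f-h)^2\big)\le\left(\frac1{\sqrt n}+\tau\right)\left(\norm{f^2}_{\sigma/\sqrt2}+\norm{h^2}_{\sigma/\sqrt2}+2\norm f_\sigma\norm h_\sigma\right).
\]
\end{corollary}
\begin{proof}
Let $\psi(x)=k_{\sigma/\sqrt2}(x,\cdot)$, and let $Z$ be the supremum of $\Delta\ell$ over nonnegative $\ell$ with $\norm\ell_{\sigma/\sqrt2}\le1$. Such $\ell$ take values in $[0,1]$, and $Z\le\norm{\Delta\psi}$. By Lemma~\ref{lem:variance} and Fact~\ref{fact:mcdiarmid}, $Z\le1/\sqrt n+\tau$ with probability at least $1-\delta$. By Proposition~\ref{prop:product}, the nonnegative function $(f-h)^2$ lies in $\Hs_{\sigma/\sqrt2}$, with norm at most the last factor in the claim. Rescaling gives the result.
\end{proof}

\appendix

\section{Proof of McDiarmid's inequality}
\label{app:mcdiarmid}

We recall the standard argument, so that no step above depends on a citation.

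\begin{proof}[Proof of Fact~\ref{fact:mcdiarmid}]
If $B=0$ then $Z$ is constant, so assume $B>0$. Write $Z-\E Z=\sum_iD_i$, where
\[
D_i=\E[Z\mid z_1,\dots,z_i]-\E[Z\mid z_1,\dots,z_{i-1}].
\]
Given $z_1,\dots,z_{i-1}$, the variable $D_i$ has mean zero and, by independence, lies in an interval of length $B/n$.

For any such variable $D$, the function $F(\lambda)=\log\E e^{\lambda D}$ satisfies $F(0)=F'(0)=0$. Also, $F''(\lambda)$ is the variance of an exponentially tilted distribution on the same interval, so it is at most $B^2/(4n^2)$. Hence $F(\lambda)\le\lambda^2B^2/(8n^2)$.

Successive conditioning gives $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2B^2/(8n)}$. By Markov's inequality with $\lambda=4n\tau/B$, the probability that $Z>\E Z+B\tau$ is at most $e^{-2n\tau^2}=\delta$.
\end{proof}

\end{document}
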